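# EFFECTIVE REGULARITY IS NOT UNIFORM: WORST-CASE BAYESIAN RATES OF POLYNOMIAL NETWORKS WITH GAUSSIAN PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an effectively regular model, Bayesian prediction and maximum likelihood share the error $d_{\rm eff}/(2n)$ at a fixed truth. We show that this agreement cannot be made uniform in the truth. We consider scalar-output polynomial networks with Gaussian inputs, noise and prior, and bounded semialgebraic sets of realizable true functions. Maximum likelihood always has worst-case error $O(1/n)$.

In a shallow cubic network with $H\ge2$ units, every truth with $H$ linearly independent units is effectively regular. Yet the worst Bayesian error over such truths of $L^2$ norm at most one is at least of order $n^{-8/(H+7)}$, and this is exact for $H=2$. In the quadratic network with $M\ge2$ inputs and $M$ units, the worst error over invertible truths near a projection of rank $M-2$ has exact order $(\log\log n)/n$.

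We also find all possible rates. The worst Bayesian error is $O(1/n)$, or of order $n^{-\gamma}$ with rational $\gamma\in(0,1)$, or of order $(\log\cdots\log n)^\alpha/n$ with rational $\alpha\in(0,1]$. Each of these occurs.

## 1 INTRODUCTION

A Gaussian prior looks harmless on the weights of a network. On the functions the network computes, it is very uneven. It piles up near functions that many weights realize, and it is exponentially thin near functions that only large weights realize.

Singular learning theory describes the first effect at a fixed truth, on a compact parameter space (Watanabe, 2009). Anonymous (2026) isolates the *effectively regular* truths, at which the function class is smooth and the induced prior has a continuous positive density. There the Bayesian and maximum-likelihood errors agree to leading order. That paper uses Gaussian priors, under a standing assumption that large weights can be neglected.

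A learner does not know the truth, so the natural strengthening is a guarantee that holds at one sample size for all truths of bounded size. We determine how much of the agreement survives. Our results do not contradict the fixed-truth theorems. They show that large weights cannot be neglected in any uniform version of them.

**Contributions.** In the setting of Section 2:

1. We prove a polynomial gap between Bayes and maximum likelihood over effectively regular truths of bounded norm, for shallow networks with activation $t^k$, $k\ge3$, and width between two and the input dimension. The Bayesian exponent tends to zero as the width grows.
2. We find a gap of exact order $\log\log n$ in the quadratic network of Anonymous (2026), when the width equals the input dimension and is at least two. Here the true weights stay bounded.
3. We classify the worst-case Bayesian rates and realize each one. Rates such as $\sqrt{\log n}/n$ can come entirely from the tail of the prior, even with bounded true weights.

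## 2 PRELIMINARIES

**Data and model.** We observe $n$ independent copies of $(X,Y)$, where $X\sim\mathcal N(0,I_M)$ and $Y=f(X,w_0)+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,1)$. The network $f(x,w)$ is a real polynomial in $x$ and $w\in\mathbb R^d$. This covers every depth and every polynomial activation.

Choose an $L^2$-orthonormal basis $\psi=(\psi_1,\dots,\psi_D)$ of the span of the functions $f(\cdot,w)$. Then
$$f(x,w)=\langle\Phi(w),\psi(x)\rangle$$
for a polynomial **factorization map** $\Phi:\mathbb R^d\to\mathbb R^D$. We identify a function with its coefficient vector $m$.

**Prior.** The weights are independent standard Gaussians. The **pushforward prior** $\mu$ is the law of $\Phi(w)$. It satisfies
$$\int e^{|m|^\kappa}\,d\mu(m)<\infty\quad\text{for some }\kappa>0.\tag{1}$$

**Losses.** Let $q_{m_0}$ be the true conditional density and $p^*$ the Bayesian predictive density. The **worst-case error** over a set of truths $\mathcal T$ is
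$$\mathcal R_n=\sup_{m_0\in\mathcal T}\ \mathbb E\,\mathrm{KL}\big(q_{m_0}(\cdot\mid X)\,\|\,p^*(\cdot\mid X)\big),$$
with the expectation over the sample and a fresh input. Throughout, $\mathcal T$ is a nonempty bounded semialgebraic subset of $\operatorname{im}\Phi$. The bound is on the true functions. Their weights need not be bounded.

**Notation.** We write $\log^{(j)}$ for the $j$-fold logarithm. Constants in $\lesssim$ and $\asymp$ may depend on the network and on $\mathcal T$. Asymptotic statements refer to large $n$ and small radii $r$.

## 3 A RUNNING EXAMPLE: THE MATCHED NETWORK

Fix $k\ge2$ and $H\le M$, and let
$$f(x,w)=\sum_{h=1}^H a_h(b_h^\top x)^k.\tag{2}$$
Call a truth **matched** if it has this form with all $a_h\neq0$ and with $b_1,\dots,b_H$ linearly independent. For $k=2$, matched truths are effectively regular by Proposition 3 of Anonymous (2026). The same holds in higher degree.

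**Proposition 1 (Matched truths).** *Let $k\ge3$. Near a matched truth, $\operatorname{im}\Phi$ is an embedded manifold of dimension $HM$, on which $\mu$ has a continuous positive density. Thus the network is effectively regular there, with $d_{\rm eff}=HM$.*

The proof is in Appendix C.

## 4 THE DOUBLING PRINCIPLE

The posterior leaves a neighborhood of the truth when a slightly larger neighborhood holds enough extra prior mass to pay for a worse fit. The worst-case error is found by balancing these two quantities.

**Setup.** Let $V(m,r)$ be the $\mu$-mass of the closed ball of radius $r$ about $m$, and put
$$L(r)=\sup_{m\in\mathcal T}\log\frac{V(m,2r)}{V(m,r)}.$$
The closure of $\mathcal T$ is a compact subset of the support of $\mu$. Hence $\inf_{\mathcal T}V(\cdot,r)>0$, and $L$ is bounded on each interval $[r_0,\infty)$ with $r_0>0$.

**Theorem 1 (Doubling principle).** *Suppose $1+L\asymp\Lambda$ on $(0,\infty)$, where $\Lambda\ge1$ is continuous and nonincreasing. Define $r_n$ by $nr_n^2=\Lambda(r_n)$. Then*
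$$\mathcal R_n+1/n\asymp r_n^2.$$
*This holds for any prior $\mu$ that satisfies (1) and whose support contains $\mathcal T$.*

The proof, an adaptation of standard prior-mass arguments, is in Appendix A.

*Remark 1 (Running example).* On a compact set of matched truths, Proposition 1 gives $V(m,r)\asymp r^{HM}$, so $\mathcal R_n=O(1/n)$. Slower rates must come from truths approaching the boundary of the matched set.

## 5 MAXIMUM LIKELIHOOD IS UNIFORM

Put $\Sigma=\sum_i\psi(x_i)\psi(x_i)^\top$ and $\xi=\sum_i\varepsilon_i\psi(x_i)$. The log-likelihood ratio of $m_0+\delta$ against the truth $m_0$ is
$$\langle\xi,\delta\rangle-\tfrac12\delta^\top\Sigma\delta.\tag{3}$$

**Theorem 2 (Uniform ML generalization).** *Let $\hat m$ maximize the likelihood over the closure of $\operatorname{im}\Phi$. Its error $\frac12\mathbb E|\hat m-m_0|^2$ is $O(1/n)$, uniformly over realizable truths. If $\Phi$ is surjective, the error is $(1+o(1))D/(2n)$ and does not depend on the truth.*

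*Proof.* **Step 1: the design.** The inequality of Carbery & Wright (2001) gives $\mathbb P(|\langle\theta,\psi(X)\rangle|\le t)\le Ct^c$ for all unit vectors $\theta$, with some $c>0$. Under this condition, $\mathbb E\,\lambda_{\min}(\Sigma/n)^{-2}$ is bounded for large $n$ (Mourtada, 2022, Corollary 4).

**Step 2: comparison with the truth.** Expression (3) is nonnegative at $\delta=\hat m-m_0$, so $\delta^\top\Sigma\delta\le4\xi^\top\Sigma^{-1}\xi$. Given the inputs, $\xi^\top\Sigma^{-1}\xi$ is $\chi^2_D$. Hence $\mathbb E|\delta|^2\le4D\,\mathbb E\lambda_{\min}(\Sigma)^{-1}=O(1/n)$. In the surjective case $\delta=\Sigma^{-1}\xi$, and $n\,\mathbb E\operatorname{tr}\Sigma^{-1}\to D$ by uniform integrability. □

## 6 THE POSSIBLE BAYESIAN RATES

Define the **weight cost** of accuracy $r$ by
$$W(r)=\sup_{m\in\mathcal T}\ \min\{|w|^2:\ |\Phi(w)-m|\le r\}.$$
This function is finite, semialgebraic and nonincreasing. It is therefore bounded or of order $r^{-\beta}$ for a rational $\beta>0$.

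**Theorem 3 (Classification).** *In the setting of Section 2:*

- *(a) If $W(r)\asymp r^{-\beta}$ with $\beta>0$, then $\mathcal R_n\asymp n^{-2/(2+\beta)}$.*
- *(b) If $W$ is bounded, then either $\mathcal R_n=O(1/n)$, or*
$$\mathcal R_n\asymp\frac{(\log^{(j)}n)^\alpha}{n}$$
*for an integer $j\ge1$ and a rational $\alpha\in(0,1]$.*

The proof is in Appendix B.

*Remark 2.* The list excludes many plausible rates. For example, $n\mathcal R_n$ is never of order $\log n/\log\log n$, $(\log\log n)^2$, or $(\log n)^{1/\sqrt2}$.

## 7 WORST-CASE RATES IN CONCRETE NETWORKS

**Two routes to a slow rate.** The matched network shows both kinds of unevenness described in the introduction.

- **Cancellation.** Large units nearly cancel and leave a function of moderate size. The prior is exponentially thin there.
- **Signature.** Near a degenerate quadratic form, indefinite forms receive more prior mass than definite ones.

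### 7.1 HIGHER POWERS

**Proposition 2 (A polynomial gap).** *In (2), let $k\ge3$ and $2\le H\le M$. Let $\mathcal T$ consist of the matched truths of $L^2$ norm at most one. Then*
$$\mathcal R_n\gtrsim n^{-\frac{2(k+1)}{H+2k+1}}.$$
*For $H=2$ the reverse inequality also holds.*

The proof is in Appendix C. Every truth in $\mathcal T$ is effectively regular with the same effective dimension, and maximum likelihood is uniformly $O(1/n)$. Nevertheless, two cubic units give $\mathcal R_n\asymp n^{-8/9}$, and nine give $\mathcal R_n\gtrsim n^{-1/2}$.

### 7.2 THE QUADRATIC NETWORK

For $k=2$, identify $f$ with the symmetric matrix $G=\sum_ha_hb_hb_h^\top$. When $H=M$, the map $\Phi$ is surjective and bounded matrices have bounded representations. Maximum likelihood is then ordinary least squares.

**Proposition 3 (A gap with bounded weights).** *Let $k=2$ and $H=M\ge2$. Let $\mathcal T$ consist of the invertible matrices in a sufficiently small ball about $G_*=\operatorname{diag}(I_{M-2},0,0)$. Then*
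$$\mathcal R_n\asymp\frac{\log\log n}{n}.$$

The proof is in Appendix D.

## 8 WHEN THE GAUSSIAN TAIL SETS THE RATE

No rate can be removed from Theorem 3. The following networks are linear in the input and polynomial in the weights.

**Theorem 4 (Every rate occurs).**

- *(a) For every rational $\gamma\in(0,1)$, some network has $\mathcal R_n\asymp n^{-\gamma}$ over its realizable truths of norm at most one.*
- *(b) For every $j\ge1$ and rational $\alpha\in(0,1]$, there are a network and a truth $m_*$ with the following property. Every sufficiently small ball $\mathcal T\subset\mathbb R^D$ about $m_*$ is realized with bounded weights and has $\mathcal R_n\asymp(\log^{(j)}n)^\alpha/n$.*
- *(c) For $j\le2$, the network in (b) has six weights, and $\Phi$ is a submersion along the whole fiber over $m_*$. If the prior is conditioned on $|w|\le R$, for any fixed large $R$, then $\mathcal R_n=O(1/n)$ on a ball about $m_*$ whose radius depends on $R$.*

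The proof is in Appendix E. In (c), every bounded part of weight space looks regular over a neighborhood of $m_*$. The slow rate is caused by weights that go to infinity with $n$.

## 9 RELATED WORK

**Truths near a singularity.** The closest work is that of Watanabe & Amari (2003), who study truths at Kullback distance of order $1/n$ from a singularity. They show that the Bayesian error can exceed the regular value while remaining of order $1/n$. Coulson & Wells (2026) show that fixed-scale ReLU network priors are not minimax in a normal location problem. Unbounded rescaled risk is also familiar from Hodges' estimator and sparse estimation (Leeb & Pötscher, 2008). Our results identify the orders of growth that a Gaussian weight prior can produce.

**Learning coefficients.** Cullen et al. (2026) and Graziani (2026) study learning coefficients of quadratic and polynomial networks. These are invariants of a fixed truth. In Proposition 2 the learning coefficient is constant on $\mathcal T$, so it does not detect the gap.

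**Prior mass.** The upper bound in Theorem 1 follows the shell argument of Ghosal et al. (2000). The lower bound begins as in Castillo (2008). The weight cost is a nonlinear analog of the approximation term of van der Vaart & van Zanten (2008).

**Tensors and tame geometry.** Diverging components in tensor approximation are well known (de Silva & Lim, 2008). Appendix C uses the classical degeneration to truncated polynomial multiplication (Bürgisser et al., 1997, Chapter 15) and Jennrich's diagonalization method (Leurgans et al., 1993). Lemma 1 adapts the integration method of Comte et al. (2000) to Gaussian volumes, up to constant factors. Lemma 2 builds on the standard twisting of series fields by a character.

## 10 DISCUSSION

For polynomial networks, effective regularity at every truth of a bounded class does not give the class a Bayesian rate of $1/n$. The rate can be a small power of $1/n$, and Theorems 3 and 4 list exactly what it can be.

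Several questions remain. We have not found the exact exponent in Proposition 2 for $H\ge3$, although Theorem 3 shows that it exists and is rational. The upper bound in Proposition 3 is local. We also do not treat nonpolynomial activations or gradient descent.

## APPENDIX

## A PROOF OF THE DOUBLING PRINCIPLE (THEOREM 1)

Write $\Pi$ for posterior probability and expectation. Put
$$\delta=m-m_0,\qquad t=\sqrt n|\delta|,\qquad\zeta=|\xi|/\sqrt n,\qquad t_n=\sqrt n\,r_n\ge1.$$
Note that $r_n\to0$. Let $\mathcal G$ be the event $\frac n2I\preceq\Sigma\preceq2nI$. Since $\psi(X)$ has all moments, $\mathbb P(\mathcal G^c)$ decays faster than every power of $n$, and each moment of $\zeta$ is bounded. On $\mathcal G$, expression (3) lies between $-\zeta t-t^2$ and $\zeta t-t^2/4$.

**Step 1: concentration.** Work on $\mathcal G$, and let $T\ge C_0(\zeta+t_n)$ with $C_0\ge8$ large. The log-likelihood ratio is at most $-T^2/8$ for $t>T$, and at least $-T^2/32$ for $t\le T/8$. Four doublings lead from $T/8$ to $2T$, all at radii at least $r_n$. Together they multiply the prior mass by at most $e^{Ct_n^2}\le e^{T^2/16}$. Hence
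$$\Pi(T<t\le2T)\le e^{-T^2/32}.$$
Summing over dyadic shells gives $\Pi t^p\le C_p(\zeta+t_n)^p$.

**Step 2: the upper bound.** For every sample, the posterior density with respect to $\mu$ is at most $e^K$, where
$$K=\tfrac12\sum_i\varepsilon_i^2+|\xi|+\tfrac12\|\Sigma\|-\log V(m_0,1).$$
By (1), $\Pi(|m|>R)\le Ce^{K-R^\kappa}$, so $\Pi|\delta|^p\le C_p(1+K)^{p/\kappa}$. The moments of $K$ grow polynomially in $n$. By Cauchy–Schwarz, the contribution of $\mathcal G^c$ decays faster than every power of $n$. Thus
$$\mathbb E\,\Pi|\delta|^p\le C_pr_n^p\tag{4}$$
uniformly on $\mathcal T$. Convexity of KL bounds the error by $\frac12\mathbb E\,\Pi|\delta|^2\lesssim r_n^2$.

If $\Lambda$ is bounded, this proves the theorem. From now on, $t_n\to\infty$.

**Step 3: a bad truth.** For a fixed $\eta\in(0,1)$ and large $n$, we have $L(\eta r_n)>ct_n^2$, where $c>0$ does not depend on $\eta$. Take $8\eta^2\le c$ and $T=\eta t_n$. Choose $m_0$ whose doubling ratio at radius $\eta r_n$ is at least $e^{8T^2}$.

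On $\mathcal G\cap\{\zeta\le T\}$, the log-likelihood ratio is at most $T^2$ for $t\le T$, and at least $-6T^2$ for $t\le2T$. So $\Pi(t\le T)\le e^{-T^2}$ there. Consequently $\mathbb E[1_{\mathcal G}\Pi t^2]\gtrsim t_n^2$.

**Step 4: the posterior mean is also far away.** Given the inputs, $\xi\sim\mathcal N(0,\Sigma)$. The Jacobian of $\bar\delta=\Pi\delta$ with respect to $\xi$ is $\operatorname{Cov}_\Pi\delta$. Both grow polynomially in $\xi$ by Step 1, so Gaussian integration by parts gives
$$\mathbb E[1_{\mathcal G}\operatorname{tr}(\Sigma\operatorname{Cov}_\Pi\delta)]=\mathbb E[1_{\mathcal G}\langle\xi,\bar\delta\rangle]\le\sqrt{DA},\qquad A=n\,\mathbb E[1_{\mathcal G}|\bar\delta|^2].$$
With Step 3 this yields $t_n^2\lesssim A+2\sqrt{DA}$. Hence $\mathbb E|\bar\delta|^2\gtrsim r_n^2$.

**Step 5: the predictive loss.** Fix $x$ and put $\Delta=\langle\delta,\psi(x)\rangle$. The function $\sin(y-\langle m_0,\psi(x)\rangle)$ has mean zero under the truth and mean $e^{-1/2}\Pi\sin\Delta$ under $p^*$. Pinsker's inequality gives
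$$\mathrm{KL}\ge\frac{(\Pi\sin\Delta)^2}{2e}\ge\frac{(\Pi\Delta)^2}{4e}-\Pi\Delta^6.$$
Averaging and using (4), we obtain $\mathcal R_n\ge cr_n^2-Cr_n^6\gtrsim r_n^2$. □

## B PROOF OF THE CLASSIFICATION (THEOREM 3)

### B.1 GAUSSIAN VOLUMES

Write $\langle t\rangle=1+|t|$. A **term** is a function $g\prod_{i=1}^p\langle\log u_i\rangle$, where $g\ge0$ and $u_i>0$ are semialgebraic.

**Lemma 1.** *Let $(A_x)$ be a semialgebraic family of subsets of $\mathbb R^d$. Uniformly in $x$, the standard Gaussian measure of $A_x$ is comparable to a finite sum $\sum_ie^{-h_i(x)}T_i(x)$, with $h_i$ semialgebraic and $T_i$ terms.*

*Proof.* Up to a constant, the measure equals
$$\int_0^\infty e^{-y}\operatorname{vol}\{w\in A_x:|w|^2\le2y\}\,dy.$$
We integrate one variable at a time, starting from an indicator function, which is a term. All the integrals that arise are finite.

**Step 1: preparation.** We use the preparation theorem (van den Dries & Speissegger, 2002). Given finitely many semialgebraic functions of $(x,y)$, with $y\in\mathbb R$, their domain splits into finitely many semialgebraic pieces. On each piece, every function equals a semialgebraic function of $x$, times a rational power of $\tau=|y-\theta(x)|>0$, times a factor in $(1/2,3/2)$. The center $\theta$ is semialgebraic and common to all the functions.

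On a piece where it is nonzero, a term is therefore comparable to
$$g_0(x)\,\tau^qP(\tau),\qquad P(\tau)=\prod_{i=1}^p\langle\log u_{i0}(x)+q_i\log\tau\rangle.$$
Refine the pieces so that $y-\theta$, $\tau-1$ and each $u_{i0}\tau^{q_i}-1$ have constant sign. By cell decomposition, and discarding graphs, we may assume each fiber is an interval $a(x)<\tau<b(x)$.

**Step 2: the weights.** Since $P(\tau')\lesssim P(\tau)\langle\log(\tau'/\tau)\rangle^p$,
$$\int_a^b\tau^qP(\tau)\,d\tau\asymp\Big(1-\frac ab\Big)\cdot\begin{cases}b^{q+1}P(b),&q>-1,\\a^{q+1}P(a),&q<-1,\\\langle\log(b/a)\rangle P(\sqrt{ab}),&q=-1.\end{cases}$$
For $q=-1$ we use that each factor of $P$ is a positive affine function of $\log\tau$. Such a function is at most twice its midpoint value, and at least half that value on the middle half of the interval. Finiteness of the integral ensures that $P$ is evaluated only in $(0,\infty)$. Each right side is a term. By induction, the volume above is comparable to a sum of terms in $(x,y)$.

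**Step 3: the last integral.** On a prepared piece, $e^{-y}=e^{-\theta}e^{\pm\tau}$. If $\tau<1$, drop the second factor and apply Step 2. If $\tau>1$, the values of $\tau^qP$ at two points differ by a factor at most polynomial in their distance. Hence
$$\int_a^be^{\pm\tau}\tau^qP(\tau)\,d\tau\asymp\min(1,b-a)\,e^{\pm\tau_*}\tau_*^qP(\tau_*),$$
where $\tau_*$ is the endpoint that maximizes the exponential. This has the required form. □

Apply the lemma to $V(m,r)$ and $V(m,2r)$. The logarithm of a finite sum is within a constant of the largest logarithm. Thus
$$L(r)=s(r)+O(1),\qquad s(r)=\sup_{m\in\mathcal T}F(m,r).$$
On each of finitely many semialgebraic pieces, $F$ is built by sums, differences and maxima from functions of the forms
$$h,\qquad\log u,\qquad\log\langle\log u\rangle,\tag{5}$$
with $h$ and $u>0$ semialgebraic.

### B.2 GROWTH OF THE SUPREMUM

**Lemma 2.** *If $s(r)$ is unbounded as $r\to0$, then $s(r)\asymp r^{-\beta}$ with rational $\beta>0$, or $s(r)\asymp(\log^{(j)}(1/r))^\alpha$ with $j\ge1$ and rational $\alpha\in(0,1]$.*

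If $s$ had any other order, a symmetry of asymptotic scales would fix $r$ and double $F$, contradicting maximality. We construct this symmetry in the field of transseries.

**Facts used.** The real exponential field is o-minimal (Wilkie, 1996). The field $\mathbb T$ of logarithmic-exponential series in an infinite variable $\ell_0$ is an elementary extension of it (van den Dries et al., 1997). So a first-order property with real parameters holds at $\ell_0$ exactly when it holds at all large reals.

Put $\ell_{i+1}=\log\ell_i$. Every positive infinite element exceeds some $\ell_i$. Write $u\prec v$, or $u=o(v)$, when $u/v$ is infinitesimal. The field $\mathbb T$ is the increasing union of real closed fields $\mathbb K(\ell_k)$, built as follows (Aschenbrenner et al., 2017, Appendix A). For $y=\ell_k$:

- $\mathfrak G_0=y^{\mathbb R}$;
- $K_i$ is the Hahn field of real series with reverse well-ordered support in $\mathfrak G_i$;
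- $\mathfrak G_{i+1}$ consists of the monomials $y^ae^f$, where $a\in\mathbb R$ and $f\in K_i$ is *purely infinite*, meaning that all its monomials are infinite. They are ordered lexicographically by $(f,a)$;
- $\mathbb K(y)=\bigcup_iK_i$.

*Proof of Lemma 2.* **Step 1: a near-maximizer.** The function $s$ is definable and bounded below, so $s(r)\to\infty$. Work in $\mathbb T$ with $r=1/\ell_0$. Let $\mathfrak s\succ1$ be the leading monomial of $s=s(r)$. Choose $m\in\mathcal T(\mathbb T)$ with $F(m,r)\ge s-1$.

Let $j$ be the largest index with $\ell_j\succeq\mathfrak s$, or $j=0$ if there is none. Then $\ell_{j+1}\prec\mathfrak s$. We claim that
$$\mathfrak s=\ell_0^{q_0}\cdots\ell_j^{q_j}\quad\text{with all }q_i\in\mathbb Q.\tag{6}$$
This gives the lemma. For $j=0$ it is the first alternative. For $j\ge1$, the inequalities $1\prec\mathfrak s\preceq\ell_j$ force $q_i=0$ for $i<j$ and $0<q_j\le1$.

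Suppose (6) fails. The monomials form a vector space over $\mathbb Q$. So there is a homomorphism $c$ from the monomials to $\mathbb R_{>0}$ with
$$c(\ell_0)=\dots=c(\ell_j)=1,\qquad c(\mathfrak s)=2.$$
Take $y=\ell_k$ with $k>j$ so large that $\mathbb K=\mathbb K(y)$ contains $s$, the coordinates of $m$, and all the logarithms that occur in $F(m,r)$. Note that $y\prec\mathfrak s$.

**Step 2: the symmetry.** Split a purely infinite series as $f=f_++f_-$, where $f_+$ collects the monomials $\succeq\mathfrak s$. Define $\sigma$ on $K_0,K_1,\dots$ successively by
$$\sigma(y^ae^f)=c(y^ae^f)\,y^ae^{\tilde f},\qquad\tilde f=\sigma(f_+)+f_-,$$
extended term by term. We check by induction that $\sigma$ is multiplicative on monomials, sends each to a positive multiple of a monomial, preserves $\prec$, and satisfies
$$\sigma\mathfrak n=c(\mathfrak n)\mathfrak n\quad\text{whenever }1\prec\mathfrak n\preceq\mathfrak s.\tag{7}$$

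These properties are clear on $\mathfrak G_0$. Assume them on $\mathfrak G_i$. By (7), the map $f\mapsto\tilde f$ replaces each monomial $\mathfrak n$ by a positive multiple of $\sigma\mathfrak n$. It is therefore additive and strictly increasing, and it preserves purely infinite series. This gives the first three properties on $\mathfrak G_{i+1}$. If $1\prec y^ae^f\preceq\mathfrak s$, then $f\prec\mathfrak s$, so $\tilde f=f$. This gives (7).

Thus $\sigma:\mathbb K\to\mathbb K$ is an ordered field embedding that fixes $\mathbb R$. By quantifier elimination, it preserves semialgebraic sets and commutes with semialgebraic functions. By (7), $\sigma s=2s+o(s)$. Since $\ell_{j+1}\prec\mathfrak s$, we have $\sigma\ell_j=\ell_j$. Descending induction gives $\sigma\ell_i=e^{\sigma\ell_{i+1}}=\ell_i$ for $i<j$. In particular, $\sigma r=r$.

**Step 3: logarithms almost commute with it.** Let $u>0$ and $\log u$ lie in $\mathbb K$, and let $y^ae^f$ be the leading monomial of $u$. Then $\log u=f+O(y)$, so $\sigma\log u=\sigma f+O(y)$. Also $\log\sigma u=\tilde f+O(y)$. By (7), $\sigma f-\tilde f=\sigma f_--f_-=o(s)$. Therefore
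$$\log\sigma u=\sigma\log u+o(s).$$
Apply this also to $\langle\log u\rangle$, and use that $t\mapsto\log\langle t\rangle$ is 1-Lipschitz. It follows that every function in (5) commutes with $\sigma$ at $(m,r)$, up to $o(s)$.

**Step 4: contradiction.** The point $(\sigma m,r)$ lies in the same piece as $(m,r)$, and $\sigma$ commutes with sums, differences and maxima. Hence
$$F(\sigma m,r)=\sigma F(m,r)+o(s)\ge2s-o(s)>s.$$
This contradicts the definition of $s$. □

### B.3 CONCLUSION

By the two lemmas, $1+L(r)$ has order $1$, $r^{-\beta}$, or $(\log^{(j)}(1/r))^\alpha$. Theorem 1 turns these into the rates $O(1/n)$, $n^{-2/(2+\beta)}$, and $(\log^{(j)}n)^\alpha/n$.

It remains to relate $L$ to $W$. Put $N(r)=\sup_{\mathcal T}\log(1/V(m,r))$. Then
$$\tfrac14W(r)-C\le N(r)\lesssim W(r/2)+\log(1/r).$$
The first inequality is the Gaussian tail bound. For the second, take $w$ of minimal norm with $|\Phi(w)-m|\le r/2$. The ball of radius $cr(1+|w|)^{-\deg\Phi}$ about $w$ maps to within $r$ of $m$. Next, telescoping gives
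$$L(r)\le N(r)\le C+\sum_{i\ge0:\ 2^ir<1}L(2^ir).$$
If $W$ is bounded, then $L\lesssim\log(1/r)$, which proves (b). If $W\asymp r^{-\beta}$, then $N\asymp r^{-\beta}$, and the only listed order of $L$ compatible with the last display is $r^{-\beta}$. This proves (a). □

We have also shown that $1+L(Kr)\asymp1+L(r)$ for every fixed $K>0$. To bound $L$ from below, we may therefore compare concentric balls or cubes with any fixed ratio of radii, in any bi-Lipschitz coordinates.

## C PROOFS FOR HIGHER POWERS

Regard $f$ as the symmetric tensor $T=\sum_ha_hb_h^{\otimes k}$. Choose a subspace $E$ of dimension $H$ and vectors $e,e'\in E$. Consider the bilinear forms on $E$
$$T_0=T(\cdot,\cdot,e,\dots,e),\qquad T_1=T(\cdot,\cdot,e',e,\dots,e).$$
Let $B$ be the $H\times H$ matrix whose rows are the restrictions of the $b_h^\top$ to $E$. Then $T_0=B^\top\operatorname{diag}(a_h(b_h^\top e)^{k-2})B$. If $T_0$ is invertible, so are its three factors, and
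$$N:=T_0^{-1}T_1=B^{-1}\operatorname{diag}(t_h)B,\qquad t_h=\frac{b_h^\top e'}{b_h^\top e}\in\mathbb R.\tag{8}$$

### C.1 EFFECTIVE REGULARITY (PROPOSITION 1)

At a matched truth, choose $E,e,e'$ so that $T_0$ is invertible and the $t_h$ are distinct. Eigenvectors $v_h$ of $N$ can then be chosen smoothly for all nearby tensors. By (8), in every width-$H$ representation of such a tensor, the summands are
$$x\mapsto\frac{T(v_h,\dots,v_h,x)^k}{T(v_h,\dots,v_h)^{k-1}},$$
up to order. So the sum map has a smooth local left inverse, which recovers every representation.

Near the truth, $\operatorname{im}\Phi$ is therefore an embedded product of $H$ open pieces of the $M$-dimensional manifold of nonzero single units. On it, $\mu$ is $H!$ times the product of the laws of the units. Each law has a continuous positive density, because $b/|b|$ is uniform and the independent amplitude $a|b|^k$ has such a density away from zero. The Fisher metric is the restriction of the $L^2$ inner product, so it is positive definite. The excess population loss $\frac12|m-m_0|^2$ has a unique minimum. □

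### C.2 THE WEIGHT COST (PROPOSITION 2)

**Step 1: a limit of matched truths.** Index the first $H$ inputs by $0,\dots,H-1$. Let $f_*$ be the coefficient of $t^{H-1}$ in $(\sum_{i<H}x_it^i)^k$. It is a limit of divided differences at $H$ distinct nodes tending to zero. These are matched, by the Vandermonde determinant. So $\eta f_*\in\overline{\mathcal T}$ for a small fixed $\eta>0$. The entries of the tensor $f_*$ on these inputs are $1\{i_1+\dots+i_k=H-1\}$.

**Step 2: approximating it requires large weights.** Suppose $|\Phi(w)-\eta f_*|\le2r$. Take $E=\operatorname{span}(e_0,\dots,e_{H-1})$, $e=e_0$ and $e'=e_1$. Then $(T_0)_{il}=\eta\,1\{i+l=H-1\}+O(r)$, so $T_0$ is invertible. Also $N=N_*+O(r)$, where $N_*$ is the nilpotent shift $e_i\mapsto e_{i+1}$.

The eigenvalues of $N$ are real by (8). Since $\sum_ht_h^2=\operatorname{tr}N^2=O(r)$, we get $|t_h|\lesssim\sqrt r$. On the other hand,
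$$\sum_ha_h(b_h^\top e_0)^k\,t_h^{H-1}=e_0^\top T_0N^{H-1}e_0=\eta+O(r).$$
Hence $|w|^{k+1}r^{(H-1)/2}\gtrsim1$, and
$$W(r)\gtrsim r^{-(H-1)/(k+1)}.$$
Theorem 3(a) gives the lower bound.

**Step 3: two units.** Let $H=2$ and $f\in\mathcal T$. In suitable orthonormal coordinates $x,y$, its units are multiples of $(x\pm\delta y)^k$ with $0<\delta\le1$. Thus
$$f=c_0\,\frac{(x+\delta y)^k+(x-\delta y)^k}{2}+c_1\,\frac{(x+\delta y)^k-(x-\delta y)^k}{2\delta}.$$
The coefficients of $x^k$ and $x^{k-1}y$ are $c_0$ and $kc_1$, so these are bounded. Both fractions are polynomials in $\delta^2$. Replacing $\delta$ by $\max(\delta,c\sqrt r)$, for a small constant $c$, changes $f$ by at most $r$. The new units have size $O(r^{-1/2})$. Balancing $|a_h|=|b_h|$ gives $W(r)\lesssim r^{-1/(k+1)}$, and Theorem 3(a) finishes the proof. □

## D PROOF FOR THE QUADRATIC NETWORK (PROPOSITION 3)

Here $G=B^\top AB$, with $A=\operatorname{diag}(a)$ and $B\in\mathbb R^{M\times M}$, and $D=\binom{M+1}2$. Put $\ell=\log(1/r)$. We show that $L(r)\asymp\log\ell$.

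**Step 1: the density.** Let $A=P^\top JP$ and $G=C^\top JC$ be invertible, with $J$ a diagonal matrix of signs. Let $O(J)$ be the group preserving $J$. The pushforward of $\phi(B)\,dB$ under $B\mapsto B^\top AB$ has density
$$|\det G|^{-1/2}|\det A|^{-M/2}\int_{O(J)}\phi(P^{-1}gC)\,dg,\tag{9}$$
with suitably normalized Haar measure. It vanishes on other signatures. This follows by disintegrating the Haar measure $|\det B|^{-M}dB$ over the invariant measure $|\det G|^{-(M+1)/2}dG$.

Restrict $|a_h|$ to $[1,2]$ and $g$ to a compact neighborhood of the identity. This shows that the density $\rho$ of $\mu$ satisfies, on bounded sets,
$$\rho(G)\gtrsim|\det G|^{-1/2}.\tag{10}$$

**Step 2: the definite side.** Let $G$ be within operator distance $r$ of $G_r=\operatorname{diag}(I_{M-2},2r,2r)$. Then $G\succeq G_r/2$, so all $a_h$ are positive and $\det G\gtrsim r^2$. With $g_h$ the rows of $g$, formula (9) gives
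$$\rho(G)\lesssim r^{-1}\int_{O(M)}\prod_hp(|g_hG^{1/2}|)\,dg,\qquad p(t)=\int_0^\infty a^{-M/2}e^{-a^2/2-t^2/(2a)}\,da.$$
For $M=2$, each factor is $O(\ell)$.

For $M\ge3$, we have $p(t)\lesssim t^{2-M}$ and $|g_hG^{1/2}|\gtrsim|z_h|+\sqrt r$, where $z_h$ consists of the first $M-2$ entries of $g_h$. By Cauchy–Binet, some $M-2$ of the $z_h$ have absolute determinant at least $\binom M2^{-1/2}$. Their norms are then bounded below. On each such compact subset of $O(M)$, the map to the other two $z_h$ is a submersion, so these two have bounded joint density. The integral is thus at most a constant times
$$\Big(\int_{z\in\mathbb R^{M-2},\,|z|\le1}(|z|+\sqrt r)^{2-M}dz\Big)^2\lesssim\ell^2.$$
In both cases, the ball about $G_r$ has mass $O(r^{D-1}\ell^2)$.

**Step 3: a larger ball.** The first $M-2$ units map submersively onto the manifold of matrices of rank $M-2$, near the weights $(a_h,b_h)=(1,e_h)$. That manifold has dimension $D-3$. Let $\Delta$ be the sum of the last two units. If $\Delta$ is small and the lower $2\times2$ Schur complement of $G_*-\Delta$ has norm at most $r$, then $G_*-\Delta$ is within $r$ of the manifold. In that case $G=G_*+O(r)$ with conditional probability $\gtrsim r^{D-3}$.

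Write the last two output weights as $A'=\operatorname{diag}(a,-a')$. Write the last two rows of $B$ as $(U_1,U_2)$, with $U_2\in\mathbb R^{2\times2}$. For a small fixed $\eta$, restrict to $|U_1|\le\eta$ and $a,a'\in[\sqrt r,\eta]$. The Schur complement is
$$-U_2^\top A'(I-U_1U_1^\top A')^{-1}U_2=-(TU_2)^\top A'(TU_2),$$
where $T=(I-U_1U_1^\top A')^{-1/2}$ is defined by its power series and satisfies $T^\top A'=A'T$.

Let $z_1,z_2\in\mathbb R^2$ be the rows of $|A'|^{1/2}TU_2$, and put $z_\pm=z_1\pm z_2$. The Schur complement has norm at most $|z_+||z_-|$. The region
$$r^{2/3}\le|z_+|\le r^{1/3},\qquad|z_-|\le r/|z_+|$$
has volume $\asymp r^2\ell$, and on it $U_2=O(r^{1/12})$. The Jacobian is $\asymp1/(aa')$, whose integral is $\asymp\ell^2$. So a ball of radius $Cr$ about $G_r$ has mass $\gtrsim r^{D-1}\ell^3$. With Step 2, this gives $L(r)\gtrsim\log\ell$.

**Step 4: an upper bound on the density.** Near $G_*$, use the coordinates $(G_{11},G_{12},F)$, where $F$ is the $2\times2$ Schur complement. Put $R=C\sqrt\ell$. Discard the events $|w|>R$ and $|\det G|<r^{C'}$. For large $C$ and $C'$, they have total probability at most $r^D$, by the Gaussian tail bound and Carbery–Wright. On what remains, bound the Gaussian density by a constant.

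Fix $A$ and write $B=(B_1,B_2)$, where $B_2$ has two columns. Lebesgue measure on $|B_1|\le R$ gives $G_{11}$ a density at most $R^{O(1)}$ near $I$. Indeed, right multiplication by a matrix near $I$ bounds this density by a constant times the density for $|B_1|\le2R$ at any other point near $I$. Now average over that point.

Given $B_1$, let the columns of $U$ be an orthonormal basis of $\ker(B_1^\top A)$, and write $B_2=B_1K+UZ$. With $Q=U^\top AU$,
$$G_{12}=G_{11}K,\qquad F=Z^\top QZ,\qquad dB_2=\frac{|\det G_{11}\det Q|}{|\det A|}\,dK\,dZ.$$
Apply (9) in dimension two to $Z^\top QZ$. Since $|Z|,\|Q\|\lesssim R$ and $|\det F|\gtrsim r^{C'}$, only group elements of norm $r^{-O(1)}$ contribute. In $O(2)$ or $O(1,1)$, these have Haar measure $O(\ell)$. The factor $|\det Q|$ cancels, so the density given $A$ is at most
$$\ell^{O(1)}|\det A|^{-1}|\det F|^{-1/2}.$$
Finally, $\det G=\det A\,(\det B)^2$ forces $r^{O(1)}\le|a_h|\le R$. Integrating over $a$ leaves a density at most $\ell^{O(1)}|\det F|^{-1/2}$.

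**Step 5: conclusion.** The weight $|\det F|^{-1/2}$ is doubling. To see this, let $d(F)$ be the distance to the circular cone $\det F=0$ in $\mathbb R^3$. Then $|\det F|\asymp|F|\,d(F)$, and the average of the weight over a ball of radius $r$ is comparable to $[(|F|+r)(d(F)+r)]^{-1/2}$.

By (10), which also gives $V(G,r)\gtrsim r^D$, Step 4 yields $V(G,2r)\le\ell^{O(1)}V(G,r)$ on $\mathcal T$. Hence $L(r)\asymp\log\ell$, and Theorem 1 applies. □

## E PROOF THAT EVERY RATE OCCURS (THEOREM 4)

Throughout, $f(x,w)=\langle\Phi(w),x\rangle$.

### E.1 POWERS OF THE SAMPLE SIZE

Write $\gamma=q/(p+q)$ with positive integers $p,q$, and let $\Phi(g,z)=(g^q,g^pz)$. Every truth in $\mathcal T$ is within $r$ of a realizable point with $|m_1|\ge r$ and the same $m_2$. So $W(r)\lesssim r^{-2p/q}$. The truth $(r,1/2)$ gives the reverse inequality. Theorem 3(a) proves (a).

### E.2 POWERS OF ITERATED LOGARITHMS

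Write $\alpha=p/q$. Set $(J,e)=(1,2)$ if $j=1$, and $(J,e)=(j-1,1)$ otherwise. The weights are $g,z,a,b\in\mathbb R$ and $u,s\in\mathbb R^J$. With the abbreviation $s_0=(s_1^2+\dots+s_J^2+g-\frac1{16})^e$, define $\Phi=(m_1,m_2,m_3,v)$ by
$$m_1=g(1-g),\qquad m_2=g^qz,\qquad m_3=g+(a^2+b^2)(1-g^pa),$$
$$v_i=u_is_{i-1}(1-s_i)^2\quad(i<J),\qquad v_J=u_Js_{J-1}.$$
Let $m_*=(0,1,0,0)$.

For small $m_1$ there are two branches, $g\approx1$ and $g\approx0$. Each gives $m_1$ a density $\asymp1$. Given $g$, the coordinates $m_2$, $m_3$ and $v$ are independent. The branch $g\approx1$ realizes a ball about $m_*$ with bounded weights, for instance with $b=0$ and $s_1=\dots=s_J=-1$.

**Step 1: the coordinates $m_2,m_3$.** Put $\kappa=g^p$ and $\eta=m_3-g=(a^2+b^2)(1-\kappa a)$.

If $g\approx1$, then $\eta\approx-1$. For each $b$ there is exactly one solution $a$. It is bounded, and $|\partial_a\eta|\asymp1+b^2$. So both coordinates have density $\asymp1$.

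If $g\approx0$, their densities are comparable to
$$E=|g|^{-q}e^{-m_2^2/(2g^{2q})},\qquad\Theta=1\{\eta>0\}+|\kappa|e^{-1/(2\kappa^2)}.$$
The first formula is immediate. For the second, the region $\kappa a\le1/2$ contributes only near the nondegenerate minimum $a=b=0$, which gives the indicator. In the region $\kappa a>1/2$, each $b$ has exactly one solution. It satisfies $a=1/\kappa+O(\kappa)$ and $|\partial_a\eta|\asymp|\kappa|(\kappa^{-2}+b^2)$. Integration over $b$ gives the other summand.

**Step 2: the coordinates $v$.** The density of $\sigma u_i$ at $v_i$ lies between
$$c|\sigma|^{-1}1\{|v_i|\le|\sigma|\}\qquad\text{and}\qquad C/\max(|\sigma|,|v_i|).$$
Averaging either bound gives order $\log(1/|v_i|)$ when $\sigma$ is a variable with a simple zero. It gives order $|v_i|^{-1/2}$ when $\sigma$ is the square of such a variable, or that square times another independent such variable.

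On the branch $g\approx1$, we have $s_0\gtrsim1$. Split the integral according to $I=\{1\le i<J:s_i>1/2\}$. On each part, only one of $s_i$ and $1-s_i$ can vanish, so the integral factorizes up to constants. Nonvanishing factors can be dropped for the upper bound and restricted to bounded sets for the lower bound. The density of $v$ is thus comparable to
$$\omega_0=\sum_{I\subset\{1,\dots,J-1\}}\prod_{i=1}^J\omega_i^I,\qquad\omega_i^I=\begin{cases}|v_i|^{-1/2},&i\in I,\\\log(1/|v_i|),&i\ge2,\ i\notin I,\ i-1\notin I,\\1,&\text{otherwise.}\end{cases}$$

On the branch $g\approx0$, the region $|s|>1/3$ again contributes $\asymp\omega_0$; for the lower bound take $s_J\in[1,2]$. In the region $|s|\le1/3$, all factors $1-s_i$ are $\asymp1$. The sphere $s_0=0$ and the hyperplanes $s_1=0,\dots,s_{J-1}=0$ cross normally, uniformly in small $g$, and have a common point. So the density of $v$ is comparable to
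$$\omega_1=\begin{cases}|v_1|^{-1/2},&j=1,\\\omega_0+\prod_{i=1}^J\log(1/|v_i|),&j\ge2.\end{cases}$$
Averaging $\omega_0$ or $\omega_1$ over a cube of radius $r$ replaces each $|v_i|$ by $|v_i|+r$, up to constants. In particular, both weights are doubling near zero.

**Step 3: their largest ratio.** Let $e^\Lambda$ be the supremum of $\omega_1(Q)/\omega_0(Q)$ over cubes of radius $r$ centered near zero. We claim that
$$\Lambda\asymp\log^{(j)}(1/r),\tag{11}$$
and that centers tending to zero attain this supremum up to a constant factor. For $j=1$, the ratio is largest at zero, where it is $\asymp r^{-1/2}$.

For $j\ge2$, put $\lambda_i=-\log(|v_i|+r)\ge1$. The ratio is $\asymp1+P$, where $P=\prod_i\lambda_i/\omega_0$ and $\omega_0$ is evaluated at $(|v_i|+r)_i$. The summands $I=\emptyset$ and $I=\{i\}$ give
$$P\le\lambda_1,\qquad P\le\lambda_1\lambda_i\lambda_{i+1}e^{-\lambda_i/2}\quad(i<J).$$
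If $P\ge1$, induction on $i$ gives $\lambda_1\lesssim\lambda_i\lesssim1+\log\lambda_{i+1}$. Since $\lambda_J\le\log(1/r)$, it follows that $P\lesssim\log^{(J)}(1/r)$.

Conversely, choose $\lambda_J=\log(1/r)$ and $\lambda_i=\log\lambda_{i+1}$. Relative to $I=\emptyset$, each $i\in I$ gains at most a factor $e^{\lambda_i/2}=\sqrt{\lambda_{i+1}}$ and loses the factor $\lambda_{i+1}$. So the empty set dominates, and $P\asymp\lambda_1=\log^{(J)}(1/r)$. This proves (11).

**Step 4: the upper bound.** Now let $g$ denote the small root of $g(1-g)=m_1$. Then $(g,m_2,\eta,v)$ are smooth coordinates near $m_*$, and the density of $\mu$ is
$$\rho\asymp\omega_0+E\,\Theta\,\omega_1.\tag{12}$$
Let $Q$ be a cube of radius $r$, and $KQ$ a fixed dilate.

Suppose $g^{-2q}\ge16\Lambda$ throughout $KQ$. Since $m_2\approx1$, we have $E\Theta\lesssim e^{-\Lambda}$ there. The mass of the second summand of (12) is then at most a constant times that of the first, so $\mu(KQ)\lesssim\mu(Q)$.

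Otherwise, because $\Lambda\lesssim\log(1/r)$, we have $g^{-2q}\lesssim\Lambda$ throughout $KQ$, and $E$ varies there by a bounded factor. Also $e^{-C\Lambda^\alpha}\le\Theta\le C$. Hence $\mu(KQ)\lesssim e^{C\Lambda^\alpha}\mu(Q)$. The two cases give $L(r)\lesssim\Lambda^\alpha$.

**Step 5: the lower bound.** Center $Q$ at $g=\Lambda^{-1/(2q)}$, $m_2=1$, $\eta=-2r$ and the extremal $v$ from Step 3. These centers tend to $m_*$. Let $Q_v$ be the projection of $Q$ to the $v$ coordinates. On $Q$ we have $\eta<0$ and $E\gtrsim e^{-\Lambda/2}$. Thus
$$\mu(Q)\lesssim r^3E\,\omega_1(Q_v)\big(e^{-\Lambda/2}+e^{-\Lambda^\alpha/2}\big).$$
The cube $4Q$ contains the range $0<\eta<2r$, so $\mu(4Q)\gtrsim r^3E\,\omega_1(Q_v)$. Hence $L(r)\gtrsim\Lambda^\alpha$. Together with (11) and Theorem 1, this proves (b).

**Step 6: truncation.** For $j\le2$ we have $J=1$, so there are six weights and $\omega_0=1$. On the fiber over $m_*$, the equation $m_2=1$ forces $g=1$. There the derivative of $\Phi$ in $(g,z,a,u_1)$ is triangular with nonzero diagonal, so $\Phi$ is a submersion.

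On the branch $g\approx0$, the weight $z=m_2/g^q$ exceeds any fixed $R$ in absolute value once $m_1$ is small enough. Near $m_*$, only the branch $g\approx1$ survives truncation. Its density is bounded above by Steps 1 and 2. For large $R$ it is bounded below, by the submersion property. So $L$ is bounded on a smaller ball, and Theorem 1 proves (c). □
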